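# A sharp lower bound for all HS–DY hybrid projection methods for monotone equations, and a direction that beats it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumam et al. solve monotone equations by a projection method whose conjugate gradient (CG) parameter is a convex combination of Hestenes–Stiefel (HS) and Dai–Yuan (DY) type parameters. We determine its worst-case iteration complexity and show that no other hybridization parameter improves it. For ν-Hölder monotone maps with ν < 1, the complexity is of exact order $\varepsilon^{2-4/\nu}$ as the tolerance ε tends to zero. For L-Lipschitz maps it is of exact order $L^4R^2/(\sigma^2\varepsilon^2)$, provided that $L/\max\{1,\sigma\}$ is large and ε is small. Here σ is the line search constant and R bounds the initial distance to a solution. The lower bound extends well beyond hybrids. For each such tolerance, one map on $\mathbb R^6$ defeats every sequence of directions that lie in the span of the residuals at the iterates and satisfy the usual descent and boundedness conditions with fixed constants. The span restriction is essential. For unconstrained problems and relaxation parameters in [1,2), a direction that uses the last trial residual attains the order $\varepsilon^{-2/\nu}$, up to a squared logarithm, with the same line search.

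**KEYWORDS** conjugate gradient method, iteration complexity, lower bound, monotone equations, projection method

**MSC CLASSIFICATION** 90C30; 65K05; 90C60; 47H05

## 1 | INTRODUCTION

Given a continuous monotone map $G:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $B\subseteq\mathbb R^n$, we study the cost of solving
$$G(t)=0,\qquad t\in B,\tag{1}$$
to the accuracy $\|G(t)\|\le\varepsilon$.

The method of Solodov and Svaiter [1] searches along a direction for a hyperplane that separates the iterate from the solutions, and then projects onto it. It has been combined with many CG directions, for example by Cheng [2] and by Li and Li [3]. Abubakar et al. [4] adapted Andrei's convex combination [5] of the HS and DY parameters. Kumam et al. [6] chose another hybridization parameter and proved global convergence for Lipschitz maps, using descent and boundedness of the direction.

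These two properties also underlie the general frameworks of Ou and Li [7] and Jin et al. [8]. Hamiss et al. [9] study convergence without Lipschitz continuity, and Kimiaei et al. [10] give a complexity analysis for safeguarded subspace directions. Such guarantees leave open whether a better CG formula could lower the worst-case cost.

More is known for other methods. Dang and Lan [11] obtained the order $\varepsilon^{-2/\nu}$ for the extragradient method on ν-Hölder maps. Golowich et al. [12] proved a lower bound of order $\varepsilon^{-2}$ for a class of linear iterations with fixed coefficients, which excludes line searches and CG parameters. Lower bounds valid for all algorithms cannot settle our question either, because about $\varepsilon^{-1}$ evaluations suffice for Lipschitz maps [13].

This article asks how much can be gained by changing the direction in [6] while keeping its line search and projection step. The answer has three parts.

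- **Within the span of the residuals, descent and bounded directions all have the same worst-case order.** So do all HS–DY hybrids (Theorems 1 and 2). The lower bound holds even if the directions are random or are chosen with full knowledge of G.
- **Giving up boundedness does not in general recover the extragradient order.** With the line search of [6], a polynomial gap remains for ν < 1/3 (Theorem 3).
- **One more vector is enough.** If $B=\mathbb R^n$ and the relaxation parameter lies in [1,2), using the residual at the previous trial point recovers the extragradient order up to a squared logarithm (Theorem 4).

Table 1 lists the main cases. The value q = 0 denotes the line search of [6], and q = 1 the residual-weighted one of [3].

**TABLE 1** Worst-case orders of the number of iterations as ε → 0. The last two rows show only the dependence on ε.

| Setting | Exact order (Theorems 1 and 2) | Upper bound for the new direction (Theorem 4) |
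|---|---|---|
| ν = 1, q = 0, $L/\max\{1,\sigma\}$ large | $L^4R^2/(\sigma^2\varepsilon^2)$ | $L^2R^2\varepsilon^{-2}\log^2(L/\sigma)$ |
| ν < 1, q = 0 | $\varepsilon^{2-4/\nu}$ | $\varepsilon^{-2/\nu}\log^2(1/\varepsilon)$ |
| ν = 1, q = 1, L large | $\varepsilon^{-4}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |

Theorem 1 is a quantitative form of the standard argument in [1, 6, 8]. To our knowledge, Theorems 2–4 are new.

Section 2 states the algorithm and Section 3 proves the upper bound. Section 4 contains the lower bounds, Section 5 the new direction, and Section 6 the conclusions.

## 2 | ALGORITHM

Write $G_k=G(t_k)$, and let $P_B$ be the Euclidean projection onto B. We state the method with the direction left open.

**Algorithm 1**

**Step 0.** Choose $t_0\in B$, $\sigma>0$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $q\in[0,1]$ and $\varepsilon>0$. Set k = 0.

**Step 1.** Stop if $\|G_k\|\le\varepsilon$.

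**Step 2.** Choose $d_k$ with $\langle G_k,d_k\rangle<0$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which the trial point $w=t_k+\alpha d_k$ satisfies
$$\langle G(w),t_k-w\rangle\ge\sigma\|G(w)\|^q\,\|t_k-w\|^2.\tag{2}$$

**Step 4.** Put $w_k=t_k+\alpha_kd_k$. Stop if $w_k\in B$ and $\|G(w_k)\|\le\varepsilon$. Otherwise put
$$t_{k+1}=P_B[t_k-\gamma\zeta_kG(w_k)],\qquad \zeta_k=\frac{\langle G(w_k),t_k-w_k\rangle}{\|G(w_k)\|^2}.\tag{3}$$

**Step 5.** Increase k by one and return to Step 1.

For q = 0 the factor $\|G(w)\|^q$ is 1. For q > 0, a zero of G outside B is rejected in Step 3, so that (3) is defined. Step 3 terminates by continuity. We denote by N the number of updates (3) performed before the algorithm stops.

**Definition 1.** The directions form an *HS–DY hybrid* if $d_0=-G_0$ and, for $k\ge1$,
$$d_k=-G_k+\beta_k\Big(d_{k-1}-\frac{\langle G_k,d_{k-1}\rangle}{\|G_k\|^2}G_k\Big),\tag{4}$$
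$$\beta_k=\frac{(1-\theta_k)\langle G_k,y_{k-1}\rangle+\theta_k\|G_k\|^2}{\|d_{k-1}\|^2+\max\{0,\langle d_{k-1},y_{k-1}\rangle\}},\tag{5}$$
where $y_{k-1}=G_k-G_{k-1}$ and the numbers $\theta_k\in[0,1]$ are arbitrary.

The method of [6] is the case q = 0 and $\theta_k=1-\langle G_k,d_{k-1}\rangle^2/(\|G_k\|^2\|d_{k-1}\|^2)$.

**Definition 2.** Fix constants $0<c_1\le1\le c_2$, independent of G. The direction $d_k$ is *descent and bounded* if
$$-\langle G_k,d_k\rangle\ge c_1\|G_k\|^2,\qquad\|d_k\|\le c_2\|G_k\|.\tag{D}$$
It satisfies the *span condition* if
$$d_k\in\operatorname{span}\{G_0,\dots,G_k\}.\tag{S}$$

With $\kappa=c_1/c_2$, condition (D) implies
$$-\langle G_k,d_k\rangle\ge\kappa\|G_k\|\|d_k\|,\qquad\|d_k\|\ge\kappa\|G_k\|.\tag{6}$$

*Remark 1.* Span conditions are a classical device in lower bounds [14]. Condition (S) holds for all two-term, three-term and spectral directions formed from the vectors $G_k$, $y_{k-1}$, $d_{k-1}$ and $w_{k-1}-t_{k-1}$, however the scalar coefficients are computed. The three directions in [8, Section 5] are examples. It need not hold if $G(w_{k-1})$ or $t_k-t_{k-1}$ enters the direction as a vector.

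## 3 | CONVERGENCE ANALYSIS

We use three assumptions, with $L,R>0$ and $\nu\in(0,1]$.

- $N_1$: $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.
- $N_2$: $\|G(x)-G(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathbb R^n$.
- $N_3$: Problem (1) has a solution $\bar t$ with $\|t_0-\bar t\|\le R$.

All bounds are expressed through
$$\delta=(\varepsilon/L)^{1/\nu},\qquad s=\sigma\delta\varepsilon^{q-1}.$$
Thus G changes by at most ε over the distance δ, and s measures how demanding the test (2) is at that distance. For ν = 1 and q = 0 we have $s=\sigma/L$. For k < N, put
$$r_k=\|t_k-w_k\|,\qquad \ell_k=\frac{\langle G(w_k),t_k-w_k\rangle}{\|G(w_k)\|}.$$

**Lemma 1.** *Every HS–DY hybrid satisfies (S). It satisfies (D) with $(c_1,c_2)=(1,4)$ at k = 0 and at every $k\ge1$ with $\|G_k\|\le2\|G_{k-1}\|$.*

*Proof.* Condition (S) follows by induction. The bracket in (4) is the component of $d_{k-1}$ orthogonal to $G_k$. Hence $\langle G_k,d_k\rangle=-\|G_k\|^2$ and $\|d_k\|\ge\|G_k\|$ for all k. The numerator in (5) equals $\|G_k\|^2-(1-\theta_k)\langle G_k,G_{k-1}\rangle$, so
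$$\|d_k\|\le\|G_k\|+\frac{\|G_k\|(\|G_k\|+\|G_{k-1}\|)}{\|d_{k-1}\|}\le\Big(2+\frac{\|G_k\|}{\|G_{k-1}\|}\Big)\|G_k\|.\qquad\square$$

**Lemma 2.** *Under $N_1$ and $N_3$, we have $\|t_{k+1}-t_k\|\le\gamma\ell_k$ for k < N, and*
$$\gamma(2-\gamma)\sum_{k<N}\ell_k^2\le R^2.\tag{7}$$

*Proof.* Monotonicity gives $\langle G(w_k),w_k-\bar t\rangle\ge0$. Therefore
$$\|t_k-\gamma\zeta_kG(w_k)-\bar t\|^2\le\|t_k-\bar t\|^2-\gamma(2-\gamma)\ell_k^2.$$
Both claims follow because $P_B$ is nonexpansive and fixes $t_k$ and $\bar t$. □

**Lemma 3.** *Assume $N_2$, $\delta\le\varepsilon$ and $s\le1$. Put $c_*=\rho(\kappa/4)^{1/\nu}$. If k < N and $d_k$ satisfies (D), then*
$$r_k\ge c_*\delta,\qquad\ell_k\ge\tfrac12c_*s\,r_k.\tag{8}$$

*Proof.* Let $g=\|G_k\|$ and $p=g/\varepsilon>1$. We first show that
$$r_k\ge c_*\delta p^{1-q}.\tag{9}$$
If $\alpha_k=1$, then (6) gives $r_k\ge\kappa g\ge\kappa p\delta$, which implies (9). Otherwise the trial point at distance $r'=r_k/\rho$ was rejected. By (6) and $N_2$,
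$$\kappa g\le L(r')^\nu+\sigma r'\big(g+L(r')^\nu\big)^q.$$
If $L(r')^\nu\ge\kappa g/2$, then $r'\ge(\kappa p/2)^{1/\nu}\delta$. If not, then $\kappa g/2\le2\sigma r'g^q$, so $r'\ge\kappa p^{1-q}\delta/(4s)$. In both cases (9) holds.

Now put $\xi=r_k/(c_*\delta)$. Then $\xi\ge p^{1-q}\ge1$ and $\xi\ge r_k/\delta$. Since $\|G(w_k)\|\le g+Lr_k^\nu$,
$$\|G(w_k)\|^{1-q}\le\varepsilon^{1-q}\big(p^{1-q}+(r_k/\delta)^{\nu(1-q)}\big)\le2\varepsilon^{1-q}\xi.$$
By (2), $\ell_k\ge\sigma r_k^2/\|G(w_k)\|^{1-q}\ge c_*sr_k/2$. □

**Theorem 1.** *Assume $N_1$–$N_3$, $\delta\le\varepsilon$ and $s\le1$. Suppose that all directions satisfy (D), or that they form an HS–DY hybrid, in which case take κ = 1/4. Then*
$$N\le\frac{8}{\gamma(2-\gamma)c_*^4}\Big(\frac{R}{s\delta}\Big)^2.$$

*Proof.* Call k < N *long* if $\ell_k\ge c_*^2s\delta/2$. By Lemma 3, every index at which (D) holds is long.

If (D) fails for a hybrid at k < N, then $k\ge1$ and $\|G_k\|>2\|G_{k-1}\|$ by Lemma 1. Thus $\|G_k-G_{k-1}\|>\varepsilon$, and so $\|t_k-t_{k-1}\|>\delta$. Lemma 2 gives $\ell_{k-1}>\delta/2$, so k − 1 is long.

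Hence at least half of the indices in any initial segment are long, and (7) gives the bound. □

## 4 | LOWER BOUNDS ON TWO TEST PROBLEMS

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,v\rangle=\operatorname{Re}(u\bar v)$ and $\langle\mathrm iu,u\rangle=0$. Write $\hat z=z/|z|$, $\hat0=0$ and $\tau_+=\max\{\tau,0\}$.

The idea is as follows. A planar variable v stays just outside a large disc, and the residuals at the iterates all lie in one plane. Every admissible direction in that plane leads the line search into the disc. There the residual is dominated by a rotation in a second variable z, which (S) never allows the direction to use. The projection step is then spent almost entirely on turning z. A third variable x carries the distance to the solution and shrinks very slowly.

### 4.1 | A monotone building block

Let a = 1/400 and $M\ge1$. For $\tau\ge0$ define
$$f(\tau)=\min\Big\{(\tau-M)_+,\frac{\tau}{M+1},2\Big\},\qquad\chi(\tau)=\cos^2\Big(\frac\pi2\min\{(\tau-M)_+,1\}\Big),$$
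$$\varphi(\tau)=\min\{(4-\tau)_+,1\},\qquad\psi(\tau)=\min\{(\tau-2)_+,2\}.$$
Put $V(z)=\mathrm iz+(|z|-1)_+\hat z$. Writing χ for $\chi(|v|)$, define $F=(F_1,F_2):\mathbb C^2\to\mathbb C^2$ by
$$F_1(v,z)=f(|v|)\hat v,\qquad F_2(v,z)=a\varphi(|z|)\big[\chi V(z)+\chi(1-\chi)z\big]+30a\,\psi(|z|)\hat z.$$

**Lemma 4.** *The map F is monotone and 2-Lipschitz, with $F(0)=0$ and $\|F\|\le3$. If $1\le|z|\le2$, then*

*(i) $F(v,z)=(v/(M+1),0)$ for $M+1\le|v|\le M+2$;*

*(ii) $F(v,z)=(0,aV(z))$ for $|v|\le M$;*

*(iii) $\|F(v,z)\|\ge a/2$ for all v.*

*Proof.* The identity $F(0)=0$ and parts (i) and (ii) follow from the definitions. For (iii), if $|v|\ge M+\frac12$, then $|F_1|\ge\frac12$. Otherwise $\chi\ge\frac12$, and $\langle F_2,\mathrm i\hat z\rangle=a\chi|z|\ge a/2$.

The map F is locally Lipschitz. By mollification, it suffices to check monotonicity and the Lipschitz bound on its Jacobian almost everywhere. Recall that a radial map $z\mapsto g(|z|)\hat z$ has a symmetric Jacobian, with radial eigenvalue $g'(|z|)$ and tangential eigenvalue $g(|z|)/|z|$. It follows that $f(|v|)\hat v$ and $\psi(|z|)\hat z$ are monotone and 1-Lipschitz, and that V is monotone and 2-Lipschitz.

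Put $\omega=\chi(1-\chi)\in[0,\frac14]$ and $H=\chi V(z)+\omega z$. For $|z|<4$ we have $|V|\le8$, $|H|\le9$, $\|\partial_zH\|\le3$ and $\langle\partial_zH\,p_2,p_2\rangle\ge\omega|p_2|^2$ for all $p_2\in\mathbb C$. We claim that
$$\langle\partial_zF_2\,p_2,p_2\rangle\ge a\omega|p_2|^2\qquad(|z|<4).\tag{10}$$
For $|z|<3$ this holds because φ = 1. For $3<|z|<4$, the derivative of φ contributes at least $-9a|p_2|^2$. The term with ψ contributes at least $10a|p_2|^2$, since there $\psi'=1$ and $\psi(|z|)/|z|\ge\frac13$. This proves (10).

Next, $|\chi'|\le\pi\sqrt\omega$, and $|V(z)+(1-2\chi)z|\le12$ for $|z|<4$. Hence
$$|\partial_vF_2\,p_1|\le12\pi a\sqrt\omega\,|\langle\hat v,p_1\rangle|.$$
This derivative vanishes unless $M<|v|<M+1$ and $|z|<4$. Where it vanishes, the Jacobian is block diagonal and both blocks have nonnegative quadratic forms. In the remaining region $f'=1$, so the quadratic form at $(p_1,p_2)$ is at least
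$$\langle\hat v,p_1\rangle^2-12\pi a\sqrt\omega\,|\langle\hat v,p_1\rangle||p_2|+a\omega|p_2|^2.$$
This is nonnegative because $36\pi^2a<1$. Thus F is monotone.

Finally, the Jacobian has norm at most $1+42a+6\pi a<2$, and $\|F\|\le2+69a<3$. □

### 4.2 | Descent and bounded directions

Given κ and ρ, fix
$$e_-=\frac3\kappa,\qquad e_+=\frac{80}{a\kappa^2\rho},\qquad M=e_+^2.$$
For parameters $s_0,\Lambda>0$, put
$$b=\Big(\frac{12s_0}{\kappa^2\rho}\Big)^{1/2},\qquad\mu=\frac{M+1}{\Lambda},\qquad\lambda=\mu+\mathrm ib,$$
and assume
$$b\le a/e_+,\qquad\mu\le\kappa b/2.\tag{11}$$
Then $|\lambda|\le2b\le1$, $|\lambda|e_+\le\frac12$, $4b\le a$ and $\Lambda\ge2$.

**Problem 1.** Let $X(x)=(4b/a)F_2(0,x/(4\Lambda))$. Define $\Phi:\mathbb C^3\to\mathbb C^3$ by
$$\Phi(x,h,z)=\big(X(x)+\mu F_1(v,z),\ F_1(v,z),\ F_2(v,z)\big),\qquad v=h+\mu x.$$

The map X is monotone, 1-Lipschitz and bounded by 3, and $X(x)=\mathrm ibx/\Lambda$ for $|x|\le4\Lambda$. With $A(x,h,z)=(h+\mu x,z)$ we have $\Phi=(X,0,0)+A^{T}\circ F\circ A$ and $\|A\|^2\le2$. Hence Φ is monotone, 5-Lipschitz and bounded by 8, and $\Phi(0)=0$. In particular,
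$$\|\Phi(t)-\Phi(t')\|\le16\|t-t'\|^\nu\quad\text{for all }t,t'.\tag{12}$$
By Lemma 4(iii),
$$\|\Phi(x,h,z)\|\ge a/2\quad\text{whenever }1\le|z|\le2.\tag{13}$$

Consider the set T and the real two-dimensional subspace U given by
$$T=\Big\{(x,0,z):\ \Lambda\le|x|\le\frac{M+2}{M+1}\Lambda,\ \ 1\le|z|\le2\Big\},\qquad U=\{(\lambda e,e,0):e\in\mathbb C\}.$$
For $t=(x,0,z)\in T$, put $u=x/\Lambda$. Then $1\le|u|\le2$ and $v=(M+1)u$, so Lemma 4(i) gives
$$\Phi(t)=(\lambda u,u,0)\in U.\tag{14}$$

The next lemma describes one iteration started in T.

**Lemma 5.** *Assume (11). Let $t=(x,0,z)\in T$ and $w=t-(\lambda e,e,0)$, where $\langle u,e\rangle\ge\kappa|u||e|$. Put $m=\langle\Phi(w),t-w\rangle$.*

*(i) If $e_-\le|e|\le e_+$, then*
$$\Phi(w)=\big(\mathrm ib(x-\lambda e)/\Lambda,\ 0,\ aV(z)\big),\qquad a\le\|\Phi(w)\|\le1,\qquad\tfrac12\kappa b^2|e|\le m\le3b^2|e|.$$

*(ii) The test*
$$m\ge s_0\|\Phi(w)\|^q\|t-w\|^2\tag{15}$$
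*holds if $e_-\le|e|\le e_-/\rho$, and fails if $|e|\ge e_+$.*

*(iii) If $e_-\le|e|\le e_+$ and $\zeta=m/\|\Phi(w)\|^2$, then $t-\gamma\zeta\Phi(w)=(x^+,0,z^+)$, where*
$$1\le|z^+|\le2,\qquad0\le|x|^2-|x^+|^2\le36b^4e_+^2/a^2.$$

*Proof.* (i) At w we have $v=(M+1)u-e-\mu\lambda e$. Put $\tau=(M+1)|u|\in[M+1,M+2]$. Since $|e|^2\le M$,
$$|v|\le\sqrt{\tau^2-2\kappa\tau|e|+|e|^2}+\frac12\le\tau-\kappa|e|+\frac{|e|^2}{2\tau}+\frac12\le M+3-\kappa|e|\le M.$$
Also $|x-\lambda e|\le3\Lambda$. Lemma 4(ii) now gives the formula for $\Phi(w)$. As $1\le|V(z)|\le3$, we get $a\le\|\Phi(w)\|\le3a+3b\le1$. Furthermore,
$$m=\langle\mathrm ibu,\lambda e\rangle=b^2\langle u,e\rangle+b\mu\langle\mathrm iu,e\rangle.$$
The bounds on m follow from $\mu\le\kappa b/2$ and $1\le|u|\le2$.

(ii) We have $|e|^2\le\|t-w\|^2\le2|e|^2$. If $e_-\le|e|\le e_-/\rho$, then (i) applies, and the right side of (15) is at most
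$$2s_0|e|^2\le\frac{6s_0|e|}{\kappa\rho}=\tfrac12\kappa b^2|e|\le m.$$
By monotonicity of Φ, the ratio $m/|e|$ does not increase as e moves outward along a ray. Hence, for $|e|\ge e_+$,
$$m\le3b^2|e|=\frac{36s_0|e|}{\kappa^2\rho}<s_0\frac a2e_+|e|.$$
By (13), the last quantity is at most the right side of (15).

(iii) The middle coordinate remains zero by (i). Put $\eta=\gamma\zeta a$, so that $0<\eta\le6b^2e_+/a\le4/5$. Then
$$z^+=z-\eta V(z)=\big[1+(1-\eta)(|z|-1)-\mathrm i\eta|z|\big]\hat z.$$
Therefore $1\le|z^+|^2\le(2-\eta)^2+4\eta^2\le4$.

Let $Y=\mathrm ib(x-\lambda e)/\Lambda$. Since Y is orthogonal to $x-\lambda e$, we have $\langle Y,x\rangle=\langle Y,\lambda e\rangle=m$. Thus
$$|x|^2-|x^+|^2=\gamma\zeta\big(2m-\gamma\zeta|Y|^2\big).$$
Because $\zeta|Y|^2\le m$ and γ < 2, this lies between 0 and $4m^2/a^2\le36b^4e_+^2/a^2$. □

**Theorem 2.** *There is a constant c > 0, depending only on κ, ρ and ν, with the following property. Suppose that*
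$$s\le c,\qquad\delta\le c\,\varepsilon,\qquad\delta\le cR\sqrt s.\tag{16}$$
*Then there are a map $G:\mathbb R^6\to\mathbb R^6$ and a point $t_0$, satisfying $N_1$–$N_3$ with $B=\mathbb R^6$, such that every run of Algorithm 1 whose directions satisfy (S) and (D) has*
$$N\ge c\Big(\frac R{s\delta}\Big)^2.$$
*For $(c_1,c_2)=(1,4)$, the same G and $t_0$ give this bound for every HS–DY hybrid.*

*Proof.* Put
$$E=\frac{4\varepsilon}a,\qquad\Delta=\Big(\frac{16E}L\Big)^{1/\nu},\qquad s_0=\sigma\Delta E^{q-1},\qquad\Lambda=\frac R{3\Delta}.\tag{17}$$
Then $\Delta=25600^{1/\nu}\delta$ and $s\le s_0\le25600^{1/\nu}s$. For sufficiently small c, the conditions (16) therefore imply (11) and
$$\kappa E/\Delta\ge2e_-.\tag{18}$$
Define
$$G(t)=E\,\Phi(t/\Delta),\qquad t_0=\Delta\Big(\frac{M+2}{M+1}\Lambda,\ 0,\ 1\Big).$$
The map G is monotone, and (12) gives $N_2$. Since $G(0)=0$ and $\|t_0\|\le3\Lambda\Delta=R$, assumption $N_3$ holds. In the variable $t/\Delta$, the test (2) becomes (15), and the update (3) becomes the one in Lemma 5(iii).

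Suppose that $t_j/\Delta=(x_j,0,z_j)\in T$ for all $j\le k$. By (14) and (S), $d_k\in U$. The scaled trial points thus have the form $t_k/\Delta-(\lambda e,e,0)$. The map $e\mapsto(\lambda e,e,0)$ preserves angles, so (6) gives $\langle u,e\rangle\ge\kappa|u||e|$.

By (14), $\|G_k\|\ge E$. Hence (6) and (18) show that the first trial has $|e|\ge e_-$. Backtracking multiplies $|e|$ by ρ, so it cannot skip the interval $[e_-,e_-/\rho]$. By Lemma 5(ii), the accepted trial has $e_-\le|e|<e_+$.

By (13), the residuals at $t_k$ and at all trial points have norm at least 2ε. The algorithm therefore does not stop, and Lemma 5(iii) describes $t_{k+1}$.

By induction, the scaled iterates remain in T as long as $|x_k|\ge\Lambda$. Initially $|x_0|^2-\Lambda^2\ge2\Lambda^2/(M+1)$, and each update lowers $|x_k|^2$ by at most $36b^4e_+^2/a^2$. Consequently,
$$N\ge\frac{a^2}{18(M+1)e_+^2}\cdot\frac{\Lambda^2}{b^4}\ge c\Big(\frac R{s\delta}\Big)^2,$$
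after decreasing c if necessary.

For a hybrid, (14) and Lemma 5(iii) show that $\|G_k\|$ does not increase during this induction. Lemma 1 then supplies (S) and (D) at each step. □

Theorems 1 and 2 together give the exact order.

**Corollary 1.** *Fix ρ, γ, ν, $c_1$ and $c_2$, and assume (16) with c sufficiently small. Consider any HS–DY hybrid, including that of [6], or any rule whose directions satisfy (S) and (D). Its worst-case number of iterations under $N_1$–$N_3$ is*
$$\Theta\big(\sigma^{-2}R^2L^{4/\nu}\varepsilon^{2-2q-4/\nu}\big),$$
*with constants independent of the rule.*

*Remark 2.* For ν < 1, the conditions (16) hold for all small ε. The same is true for ν = 1 and q > 0 if $L\ge1/c$. For ν = 1 and q = 0, they read $L\ge\max\{1,\sigma\}/c$ and $\varepsilon\le cR\sqrt{\sigma L}$.

*Remark 3.* The iterates in the proof have norm at most R. Theorem 2 therefore holds for every closed convex B containing the ball of radius R about the origin. After a translation, this includes the nonnegative orthant used in most test problems of [6].

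### 4.3 | Unbounded CG parameters

We now drop the second inequality in (D). This admits (4) with arbitrary real numbers $\beta_k$. Take $e_\pm$, M and b as in Section 4.2, with κ = 1.

**Problem 2.** Define $\Psi:\mathbb C^3\to\mathbb C^3$ by
$$\Psi(x,h,z)=\big(b\min\{|x|,1\}\hat x,\ F_1(h,z),\ F_2(h,z)\big).$$

For $b\le a/e_+$, this map is monotone, vanishes at zero, and satisfies (12) and (13).

**Theorem 3.** *There is a constant c > 0, depending only on $c_1$, ρ and ν, with the following property. If $s\le c$ and $\delta\le c\min\{\varepsilon,R\}$, then there are G and $t_0$ satisfying $N_1$–$N_3$ with $B=\mathbb R^6$ such that*
$$N\ge c\,\frac R\delta\,s^{-3/2}$$
*for every run whose directions satisfy (S) and $-\langle G_k,d_k\rangle\ge c_1\|G_k\|^2$.*

*Proof.* Use (17), and put $G(t)=E\Psi(t/\Delta)$ and $t_0=\Delta(\Lambda,M+1,1)$. For small c we have $b\le a/e_+$, $c_1E/\Delta\ge2e_-$ and $\Lambda\ge M+2$. Assumptions $N_1$–$N_3$ follow as before.

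At every point $t=(x,M+1,z)$ with real $x\ge2$ and $1\le|z|\le2$, we have $\Psi(t)=(b,1,0)$. While the scaled iterates have this form, (S) and descent force the trial points to be $w=t-(be,e,0)$ with e > 0. The first trial has $e\ge e_-$.

For $e_-\le e\le e_+$ we have $|M+1-e|\le M$ and $x-be\ge1$. Hence $\Psi(w)=(b,0,aV(z))$ and $m=\langle\Psi(w),t-w\rangle=b^2e$, so the inequalities of Lemma 5(i) hold for Ψ. The proof of Lemma 5(ii) applies unchanged, and the accepted trial has $e_-\le e<e_+$.

By (13), the algorithm does not stop. The update leaves h unchanged and keeps $1\le|z|\le2$, as in Lemma 5(iii). It lowers the real number x by $\gamma\zeta b\le2b^3e_+/a^2$. Thus $N\ge(\Lambda-2)a^2/(2b^3e_+)$, which gives the claim. □

As ε → 0, this bound has order $\varepsilon^{3(1-q)/2-5/(2\nu)}$. It exceeds $\varepsilon^{-2/\nu}$ by a power of 1/ε exactly when $3\nu(1-q)<1$.

## 5 | APPLICATION TO THE DESIGN OF SEARCH DIRECTIONS

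### 5.1 | General description

On Problem 1, the line search repeatedly accepts a trial point that is too far away to give a useful hyperplane. We prevent this by aiming the next direction at the previous trial point. If $B=\mathbb R^n$ and $\gamma\ge1$, that point now fails the test (2), so the search must accept a shorter step.

Let $d_0=-G_0$. For $k\ge1$, put
$$\bar d_k=d_{k-1}-\gamma\frac{\langle G(w_{k-1}),d_{k-1}\rangle}{\|G(w_{k-1})\|^2}G(w_{k-1}),\qquad
d_k=\begin{cases}\bar d_k,&\text{if }\|\bar d_k+G_k\|\le\frac12\|G_k\|,\\-G_k,&\text{otherwise.}\end{cases}\tag{19}$$
In the second case we call k a *restart*. Computing (19) needs no additional evaluation of G. The rule satisfies (D) with $(c_1,c_2)=(\frac12,\frac32)$, but in general not (S).

The formula resembles the deflection of Camerini et al. [15], with the roles of the two vectors exchanged. Reusing information from a trial point is familiar from Wolfe's conjugate subgradient method [16].

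### 5.2 | Complexity

**Lemma 6.** *Assume $N_1$, $B=\mathbb R^n$ and $\gamma\in[1,2)$, and use (19). For $1\le k<N$,*
$$\|\bar d_k\|\le\|d_{k-1}\|,\qquad\|\bar d_k-d_{k-1}\|=\gamma\ell_{k-1}\|d_{k-1}\|/r_{k-1}.$$
*If k is not a restart, then $r_k\le\rho\,r_{k-1}$.*

*Proof.* Formula (19) multiplies the component of $d_{k-1}$ along $G(w_{k-1})$ by $1-\gamma$ and keeps the orthogonal component. This gives the first two claims, and also
$$\langle G(w_{k-1}),\bar d_k\rangle=(1-\gamma)\langle G(w_{k-1}),d_{k-1}\rangle\ge0.$$
By (3), $w_{k-1}=t_k+\alpha_{k-1}\bar d_k$. Monotonicity therefore gives $\langle G(t_k+\alpha\bar d_k),\bar d_k\rangle\ge0$ for every $\alpha\ge\alpha_{k-1}$.

Since k < N, we have $G(w_k)\ne0$, and (2) gives $\langle G(w_k),d_k\rangle<0$. If $d_k=\bar d_k$, it follows that $\alpha_k<\alpha_{k-1}$. Both step sizes are powers of ρ, so $\alpha_k\le\rho\alpha_{k-1}$ and $r_k\le\rho r_{k-1}$. □

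**Theorem 4.** *Assume $N_1$–$N_3$, $B=\mathbb R^n$, $\gamma\in[1,2)$, $\delta\le\min\{\varepsilon,R\}$ and $s\le1$. Then Algorithm 1 with the directions (19) satisfies*
$$N\le C\Big(\frac R\delta\Big)^2\log^2\frac2s,$$
*where C depends only on ρ, γ and ν.*

*Proof.* Lemma 3 applies with $c_*=\rho\,12^{-1/\nu}$. Let J be the least positive integer with $\rho^J\le c_*s$. We claim that every set I of 2J + 1 consecutive indices below N satisfies
$$\sum_{k\in I}\ell_k>\frac{c_*\delta}{16}.\tag{20}$$

Suppose that (20) fails. Then (8) gives $c_*\delta\le r_k\le\delta/(8s)$ for all $k\in I$. By Lemma 6, no index of I can be followed within I by J consecutive indices that are not restarts, since $\rho^J\delta/(8s)<c_*\delta$. Hence I contains at least two restarts. Choose two successive ones, $j<j'$.

We have $d_j=-G_j$ and $d_k=\bar d_k$ for $j<k<j'$. Lemma 6 gives $\|d_k\|\le\|G_j\|$ for $j\le k<j'$, and then
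$$\|\bar d_{j'}+G_j\|\le\sum_{k=j}^{j'-1}\frac{2\ell_k\|G_j\|}{c_*\delta}\le\frac{\|G_j\|}8.$$
By Lemma 2, $\|t_{j'}-t_j\|\le c_*\delta$. Hence $\|G_{j'}-G_j\|\le\varepsilon/12\le\|G_j\|/8$. Combining these estimates,
$$\|\bar d_{j'}+G_{j'}\|\le\tfrac14\|G_j\|\le\tfrac27\|G_{j'}\|.$$
This contradicts the fact that j′ is a restart, and (20) follows.

By the Cauchy–Schwarz inequality, each such I satisfies $\sum_{k\in I}\ell_k^2\ge c_*^2\delta^2/(256(2J+1))$. Splitting the run into disjoint blocks and applying (7), we obtain
$$N\le(2J+1)\Big(1+\frac{256(2J+1)R^2}{\gamma(2-\gamma)c_*^2\delta^2}\Big).$$
Since $R\ge\delta$ and $J=O(\log(2/s))$, the theorem follows. □

Comparing Theorems 2 and 4 as s → 0 shows that condition (S) cannot be removed from Theorem 2.

## 6 | CONCLUSIONS

In the regime (16), the method of Kumam et al. has worst-case complexity of exact order $(R/(s\delta))^2$. Every other HS–DY hybrid has the same order, as does every rule with descent and bounded directions in the span of the residuals at the iterates. A new formula within this class can therefore improve the worst-case guarantee only by a constant factor. For unconstrained problems and $\gamma\in[1,2)$, using one trial residual replaces the factor $s^{-2}$ by at most a multiple of $\log^2(2/s)$.

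These results concern worst-case orders. The test problems depend on the tolerance and the constants are not optimized, so the bounds do not predict performance on standard benchmarks. It remains open whether Theorem 3 is sharp and whether Theorem 4 extends to general convex constraints.
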